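# Necessary and Sufficient Conditions for Global Convergence of a Non–Elitist Strategy with Heavy–Tailed Mutations

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the $(1,\lambda)$ evolution strategy on a compact convex region, with fixed $\lambda\ge2$, symmetric mutations of polynomial tail index $\alpha$, and predetermined step sizes $\sigma_t\le1$. The objective function is bounded and may be multimodal. Regularity is required only near its lowest values: sufficient smoothness, or Hölder continuity with exponent above $\alpha$. The value of the parent converges to the global minimum in mean if $\sigma_t\to0$ and $\sum\sigma_t^\alpha=\infty$, and almost surely if also $\sum\sigma_t^{\lambda\alpha}<\infty$. These conditions are necessary whenever there is a regular strict local minimum that is not global. In that case, for nondegenerate global minima and slowly decreasing step sizes, the expected error has exact order $\sigma_t^{\min\{2,(\lambda-1)\alpha\}}$, provided $(\lambda-1)\alpha\ne2$. With Gaussian mutations, almost sure convergence fails on a function with two basins for every predetermined schedule.**

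KeyWords— **global convergence, non–elitist evolutionary algorithm, heavy–tailed mutation, multimodal function, martingale theory**

## I. Introduction

An evolution strategy (ES) searches for the minimum of a function by repeated mutation and selection. Elitist strategies never give up their best point, so their global convergence follows once every region is sampled often enough [2]. The $(1,\lambda)$–ES discards its parent in each generation. The mutations that let it find the best basin can also carry it out again.

Rudolph [1] asked whether such a strategy can converge to the optimum without storing its best point. His main theorem says that a uniformly integrable error process $D_t\ge0$ with $\mathrm E[D_{t+1}|\mathcal F_t]=(1-c_t)D_t$, $c_t\in(0,1]$ and $\sum c_t=\infty$ tends to zero almost surely (a.s.) and in mean. He verified the hypothesis on the three–dimensional sphere function, with step lengths computed from the gradient. More general statements about supermartingales are available [3]. The difficulty is to obtain a suitable drift from an actual algorithm.

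Later work treats strongly convex functions [4], self–adaptation on the one–dimensional sphere [5], and step size adaptation on scaling–invariant functions [6]. Gissler [7] admits multimodal functions and proves linear convergence, with high probability, to a local minimum near the starting point. Step size adaptation can prevent global convergence even under elitist selection [8]. On finite spaces, global convergence is known for evolutionary algorithms with vanishing mutation and sufficiently large populations [9][10]. On continuous spaces, Fornasier et al. [11] prove global results for a scheme that averages its samples with exponential weights. They work in the infinite population limit and pass to finite populations with an error that depends on the population size.

This leaves the following question: Can a $(1,\lambda)$–ES with a fixed number of offspring converge to the *global* minimum of a multimodal function, and for exactly which step sizes?

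We answer it for mutations with a polynomial tail of index $\alpha$. For step size $\sigma$, a long jump into the best basin needs one lucky offspring and has probability of order $\sigma^\alpha$. A long jump out of it needs $\lambda$ unlucky offspring and has probability of order $\sigma^{\lambda\alpha}$. The main task is to show that the many short uphill steps cost no more than this. Under the regularity assumptions of Definition 2 we obtain the condition
$$\sum_t\sigma_t^\alpha=\infty,\qquad\sum_t\sigma_t^{\lambda\alpha}<\infty .$$
It is sufficient for a.s. convergence, and it is necessary when the function has a trap in the sense of that definition. Two offspring suffice, and the algorithm uses only their ranking. To our knowledge this is the first global convergence theorem for comma selection with fixed $\lambda$ on general multimodal functions of continuous variables.

The criterion is modelled on Hajek's theorem for simulated annealing [12], but it does not involve the depth of the local minima. Heavy–tailed mutations were proposed for annealing in [13] and for evolution strategies in [14]. Heavy tails alone are not enough, since annealed Lévy flights with a fixed index do not single out the global minimum [15]. Algebraic global rates are known for gradient descent with state–dependent noise [16].

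Section II fixes the setting. Section III proves the convergence condition and shows that Gaussian mutations fail. Section IV determines the convergence rate. Section V gives examples, including a multimodal version of the one in [1], and section VI discusses the limits of the results.

## II. Basic Definitions and Results

Except in Theorem 3, $M\subset\mathbb R^n$ is compact and convex with nonempty interior, and $f:M\to\mathbb R$ is a bounded Borel function that attains its minimum $f^*$. We write $D(x)=f(x)-f^*$, and $B(x,r)$ for a closed ball. Fix $\lambda\ge2$, a random vector $Z$ and deterministic step sizes $\sigma_t\in(0,1]$. The algorithm is:

```
choose any x_0 in M; set t = 0
repeat
    for i = 1 to λ do
        draw y_i = x_t + σ_t Z, with fresh copies of Z, until y_i is in M
    endfor
    x_{t+1} = the y_i of least value f(y_i) (lowest index in a tie)
    increment t
```

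Let $D_t=D(x_t)$, and let $\mathcal F_t$ be the history up to the choice of $x_t$. When a single step is considered, $x$ is the parent, $\sigma$ the step size and $x'$ the next parent. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

DEFINITION 1

The vector $Z$ has *tail index* $\alpha>0$ if it has a density $g$ with $g(z)=g(-z)$ and $g(z)\asymp(1+\|z\|)^{-n-\alpha}$ on $\mathbb R^n$. □

The spherical Cauchy distribution has index $1$. The spherical Student distribution with $\alpha$ degrees of freedom has index $\alpha$. Except in Theorems 4, 6 and 7, $Z$ has tail index $\alpha$.

LEMMA 1

An offspring $y$ of $x$ has a density $\asymp\sigma^\alpha(\sigma+\|y-x\|)^{-n-\alpha}$ on $M$, uniformly in $x$ and $\sigma\le1$. In particular,
$$P\{\|y-x\|\ge r\}\le C(\sigma/r)^\alpha\quad\text{for } r>0,\tag{1}$$
$$P\{y\in A\}\ge c\,\sigma^\alpha r^{-n-\alpha}\operatorname{vol}(A)\quad\text{for } r\ge\sigma,\ A\subseteq M\cap B(x,r).\tag{2}$$
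The same holds for $M=\mathbb R^n$.

PROOF: The density is $\sigma^{-n}g((y-x)/\sigma)$ divided by $P\{x+\sigma Z\in M\}$. By convexity the divisor is at least $P\{x+Z\in M\}\ge c$. Integration gives (1) and (2). □

DEFINITION 2

The function $f$ is *admissible* if one of the following holds for some $h>0$.

(H) The function $\min\{D,h\}$ is Hölder continuous on $M$ with an exponent $\beta\in(\alpha,1]$.

(S) The set $\{D\le h\}$ is compact and lies in an open set $U\subseteq M$ of $\mathbb R^n$ on which $f$ is $C^1$. Moreover, there are arbitrarily small $\epsilon>0$ such that no critical point in $U$ has $D=\epsilon$.

A point $x^\circ$ with $D(x^\circ)>0$ is a *trap* if it is the only minimizer of $f$ on some ball $B(x^\circ,r)$ in the interior of $M$, and if near this ball $f$ is either Hölder continuous with exponent above $\alpha$, or $C^1$ with no other critical point. □

By Sard's theorem [19], the last requirement in (S) holds whenever $f$ is $C^n$ on $U$. For $\alpha<1$, every Lipschitz function satisfies (H). Neither condition asks for any continuity above the level $f^*+h$, and the global minimizers may form a set of positive volume. Every nondegenerate interior local minimizer that is not global is a trap.

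THEOREM 1 ([3], [17, §2.2])

Let $W_t\in[0,1]$ be adapted, and let $\mathrm E[W_{t+1}|\mathcal F_t]\le(1-c_t)W_t+e_t$ for $t\ge T$, with numbers $c_t\in[0,1]$ and $e_t\ge0$.

(a) If $\sum c_t=\infty$ and $e_t=o(c_t)$, then $\mathrm E[W_t]\to0$.

(b) If $\sum e_t<\infty$, then $W_t$ converges a.s., and $P\{W_t=1\text{ for some }t\ge T\}\le\mathrm E[W_T]+\sum_{t\ge T}e_t$. □

Part (b) is the convergence theorem and the maximal inequality for the supermartingale $W_t+\sum_{\tau\ge t}e_\tau$.

We also use two results of Lévy [18]. The conditional Borel–Cantelli lemma says that, a.s., events $E_t\in\mathcal F_t$ occur infinitely often if and only if $\sum P\{E_{t+1}|\mathcal F_t\}=\infty$. The zero–one law says that $P\{E|\mathcal F_t\}\to1_E$ a.s. for every event $E$ determined by the run.

## III. Convergence Condition

We apply Theorem 1 to a high power of a truncated error instead of the error itself. The next lemma provides the drift. It contains a length scale $u$, which will be needed for the rates.

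LEMMA 2

Let $L\ge1$, $\kappa,\beta\in(0,1]$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ be given. There are an integer $k$ and constants $s_0,c\in(0,1]$ and $C$ with the following property.

Let $v$ be a nondecreasing function of $f$, and put $\psi=\min\{1,\max\{0,v\}\}$. Let $u>0$ and $s=\sigma/u\le s_0$. Suppose that the parent $x$ satisfies:

(i) $|\psi(y)-\psi(x)|\le L(\|y-x\|/u)^\beta$ for all $y\in M$.

(ii) If $\psi(x)>0$, an offspring $y$ has $P\{\psi(y)=0\}\ge\kappa s^\alpha$.

(iii) If $\beta\le\alpha$, then $\beta=1$. If in this case $0<\psi(x)<1$, then $B(x,\kappa u)\subseteq M$ and there is a vector $e$ with $\|e\|\ge\kappa$ and
$$|v(x+uz)-v(x)-\langle e,z\rangle|\le\omega(\|z\|)\|z\|\quad\text{for }\|z\|\le\kappa .$$

Then
$$\mathrm E[\psi(x')^k]\le(1-cs^\alpha)\,\psi(x)^k+Cs^{\lambda\alpha}.\tag{3}$$
This also holds for $M=\mathbb R^n$.

PROOF: Put $w=\psi(x)$, $\Delta=\psi(x')-w$ and $m=\min\{1,\min_i\|y_i-x\|/u\}$. Since $\psi$ is a nondecreasing function of $f$, we have $\psi(x')=\min_i\psi(y_i)$. Hence $\Delta\le Lm^\beta$ by (i). Independence and (1) give $P\{m>r\}\le C(s/r)^{\lambda\alpha}$. Integration over $0<r<1$ yields
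$$\mathrm E[m^p]\le Cs^{\lambda\alpha}\ \text{ if }p>\lambda\alpha,\qquad\mathrm E[m^p]\le Cs^\gamma\ \text{ if }0<\gamma\le p,\ \gamma<\lambda\alpha.\tag{4}$$
If $\beta>\alpha$, fix $\gamma$ with $\alpha<\gamma<\min\{\beta,\lambda\alpha\}$ and set $\eta=(\gamma-\alpha)/2$. Otherwise set $\eta=1/4$. Choose $k\ge2$ with $k\min\{\eta,\beta\}>\lambda\alpha$.

*Case 1: $w\le s^\eta$.* By (4),
$$\mathrm E[\psi(x')^k]\le2^k\big(w^k+L^k\mathrm E[m^{k\beta}]\big)\le Cs^{\lambda\alpha}.$$

*Case 2: $w=1$.* By (ii), $\mathrm E[\psi(x')^k]\le1-\kappa s^\alpha$.

*Case 3: $s^\eta<w<1$ and $\beta>\alpha$.* We have
$$\psi(x')^k\le w^k1_{\{\psi(x')>0\}}+C\big(w^{k-1}\Delta_++\Delta_+^k\big).$$
By (ii) and (4), the expectation is at most $(1-\kappa s^\alpha)w^k+Cw^{k-1}s^\gamma+Cs^{\lambda\alpha}$. Since $w^{k-1}s^\gamma\le w^ks^{\alpha+\eta}$, this proves (3) for small $s$.

*Case 4: $s^{1/4}<w<1$ and $\beta=1\le\alpha$.* Here $\lambda\alpha\ge2$ and $v(x)=w$. Let $R\ge1$ be a constant to be chosen, and take $s$ so small that $Rs\le s^{1/4}$. Put $\Gamma=\max\{\Delta,-Rs\}$. We first show that $\mathrm E[\Gamma]\le-cs$.

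Let $\xi_i=(v(y_i)-v(x))/s$, and let $[\,\cdot\,]_R$ denote truncation to $[-R,R]$. From $\psi\le\max\{0,v\}$ and $w\ge Rs$ we get $\Gamma\le s\max\{-R,\min_i\xi_i\}$. We also have $\Gamma\le Lm$. Therefore
$$\Gamma\le s\,[\min_i\xi_i]_R+(Lm-Rs)_+ .\tag{5}$$
The tail bound for $m$ gives $\mathrm E[(Lm-Rs)_+]\le C_1s/R$, with $C_1$ independent of $R$.

Let $Z_i$ be the first draw for offspring $i$. If $\max_i\|Z_i\|\le K$ and $sK\le\kappa$, then these draws are feasible and $|\xi_i-\langle e,Z_i\rangle|\le K\omega(sK)$. Thus, for $sK\le\kappa$,
$$\Big|\mathrm E[\min_i\xi_i]_R-\mathrm E[\min_i\langle e,Z_i\rangle]_R\Big|\le K\omega(sK)+2R\,P\{\max_i\|Z_i\|>K\}.\tag{6}$$
Put $H(r)=P\{\langle e,Z\rangle>r\}$. By symmetry $H(r)\le1/2$ for $r\ge0$, and
$$\mathrm E[\min_i\langle e,Z_i\rangle]_R=\int_0^R\big(H^\lambda+(1-H)^\lambda-1\big)\,dr\le-\int_0^R2H(1-H)\,dr\le-H(1).$$
Since $\|e\|\ge\kappa$, the lower bound on $g$ gives $H(1)\ge c_0>0$ uniformly in $e$. Choose $R$ with $C_1/R\le c_0/4$. Then choose $K$, and finally $s_0$, so that the right side of (6) is at most $c_0/4$. Now (5) gives $\mathrm E[\Gamma]\le-c_0s/2$.

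Since $0\le\psi(x')\le w+\Gamma$, the binomial formula yields
$$\psi(x')^k\le w^k+kw^{k-1}\Gamma+C\big(w^{k-2}\Gamma^2+|\Gamma|^k\big).$$
From $|\Gamma|\le Rs+Lm$ and (4) we obtain $\mathrm E[\Gamma^2]\le Cs^{3/2}$ and $\mathrm E|\Gamma|^k\le Cs^{\lambda\alpha}$. Moreover, $w^{k-2}s^{3/2}\le w^{k-1}s^{5/4}$. For small $s$ it follows that
$$\mathrm E[\psi(x')^k]\le w^k-csw^{k-1}+Cs^{\lambda\alpha}.$$
This implies (3), because $sw^{k-1}\ge s^\alpha w^k$. □

LEMMA 3

Let $f$ be admissible and $\epsilon>0$. There are $0<a<b\le\min\{\epsilon,h\}$ such that $v=(D-a)/(b-a)$ satisfies (i)–(iii) with $u=1$, uniformly in $x\in M$ and $\sigma\le1$. The set $\{\psi=0\}$ has positive volume. If $M=\mathbb R^n$, the same holds uniformly on bounded sets of parents.

PROOF: The set $\{D<a\}$ contains a relative neighborhood of a minimizer. It therefore has positive volume, and (2) gives (ii).

Under (H), any $a,b$ will do. Indeed, $\psi$ is a Lipschitz function of $\min\{D,h\}$, so (i) holds with $\beta>\alpha$.

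Under (S), the values of $D$ at the critical points in $\{D\le h\}$ form a compact set. We can thus choose $[a,b]$ disjoint from it. The function $\psi$ is locally Lipschitz on $U$ and equals $1$ outside the compact set $\{D\le h\}\subset U$. Hence (i) holds with $\beta=1$. The gradient does not vanish on the compact set $\{a\le D\le b\}$ and is uniformly continuous near it. This gives (iii) with $e=\nabla v(x)$. □

The same inequality controls the escape from a local minimum.

LEMMA 4

If $f$ has a trap, there are sets $A_0\subseteq A_1\subseteq M$ with $\operatorname{vol}(A_0)>0$ and $\inf_{A_1}D>0$, and constants $s_1,C>0$, with the following property. If $\sigma_t\le s_1$ for $T\le t<T'$, then on $\{x_T\in A_0\}$
$$P\{x_T,\dots,x_{T'}\in A_1\,|\,\mathcal F_T\}\ge1-C\sum_{T\le t<T'}\sigma_t^\alpha .$$

PROOF: Let $V$ be the interior of the ball in Definition 2. Define $\tilde f=f$ on $V$ and $\tilde f=\sup_Vf+1$ elsewhere. Then $\tilde f$ is admissible for every positive $h<\min\{1,\min_{\partial V}f-f(x^\circ)\}$. Take $\psi$ and $k$ from Lemmas 3 and 2 applied to $\tilde f$, and put $A_0=\{\psi=0\}$ and $A_1=\{\psi<1\}$.

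The set $A_1$ lies in a compact subset of $V$. By (1), for $x\in A_1$ all offspring lie in $V$ with probability at least $1-C\sigma^\alpha$. On this event $f$ and $\tilde f$ select the same offspring. Hence (3) gives, for the run on $f$,
$$\mathrm E[\psi(x')^k]\le\psi(x)^k+C\sigma^\alpha\qquad(x\in A_1,\ \sigma\le s_0).$$
The claim follows by stopping at the first exit from $A_1$, where $\psi=1$. □

We can now state the main result.

THEOREM 2

Let $f$ be admissible, and let $x_0\in M$ be arbitrary.

(a) The error $D_t$ tends to $0$ in mean if
$$\sum_t\sigma_t^\alpha=\infty\quad\text{and}\quad\sigma_t\to0 .\tag{7}$$

(b) The error $D_t$ tends to $0$ a.s. and in mean if
$$\sum_t\sigma_t^\alpha=\infty\quad\text{and}\quad\sum_t\sigma_t^{\lambda\alpha}<\infty .\tag{8}$$

(c) If $f$ has a trap, then (7) is necessary for $D_t\to0$ in probability, and (8) is necessary for $D_t\to0$ a.s.

PROOF: Fix $\epsilon>0$, take $\psi$ from Lemma 3, and put $W_t=\psi(x_t)^k$. If $\sigma_t\to0$, Lemma 2 gives
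$$\mathrm E[W_{t+1}|\mathcal F_t]\le(1-c\sigma_t^\alpha)W_t+C\sigma_t^{\lambda\alpha}$$
for all large $t$. Under (7), Theorem 1(a) yields $P\{D_t\ge\epsilon\}\le\mathrm E[W_t]\to0$. Since $D$ is bounded, (a) follows.

Condition (8) implies (7). By Theorem 1(b), $W_t$ then also converges a.s., and the limit must be $0$. Thus $\limsup D_t\le\epsilon$ a.s., which proves (b).

For (c), take the sets of Lemma 4. Whenever all offspring fall into $A_0$, so does the next parent. By (2),
$$P\{x_{t+1}\in A_0|\mathcal F_t\}\ge c\sigma_t^{\lambda\alpha}.\tag{9}$$
Convergence in probability therefore forces $\sigma_t\to0$. By the conditional Borel–Cantelli lemma, a.s. convergence forces $\sum\sigma_t^{\lambda\alpha}<\infty$.

Finally, suppose that $\sum\sigma_t^\alpha<\infty$. For large $T$, (9) and Lemma 4 show that with positive probability $x_t\in A_1$ for all $t\ge T$. This excludes both modes of convergence. □

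Almost sure convergence extends to unconstrained problems under a condition at infinity.

THEOREM 3

Let $M=\mathbb R^n$, and let $f$ be Borel, locally bounded and admissible, with attained minimum $f^*$. Suppose that $\rho=\sqrt D$ tends to infinity with $\|x\|$. Suppose also that, outside some ball, $\rho$ has a uniformly continuous gradient with $\|\nabla\rho\|\asymp1$. Then (8) implies $D_t\to0$ a.s.

PROOF: For large $j$, put $v_j=\rho-j$ and $u=1$. Conditions (i) and (iii) hold with $\beta=1$ and constants independent of $j$.

Let $0<\psi_j(x)<1$. Steps of a small fixed length against the gradient lower $\rho$ by a fixed amount. So there is a point with $\rho\le j-1$ within a bounded distance of $x$, and $\psi_j$ vanishes on a ball of fixed radius around that point. By (2), condition (ii) holds uniformly for these $x$.

If $\psi_j(x)=1$, then $\psi_j$ cannot increase. Consequently, for every $x$ and small $\sigma$,
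$$\mathrm E[\psi_j(x')^k]\le\psi_j(x)^k+C\sigma^{\lambda\alpha},\tag{10}$$
with constants independent of $j$. For large $T$, Theorem 1(b) gives
$$P\{\sup_t\rho(x_t)=\infty\}\le P\{\rho(x_T)>j\}+C\sum_{t\ge T}\sigma_t^{\lambda\alpha}.$$
Letting $j\to\infty$ and then $T\to\infty$ shows that $(x_t)$ is a.s. bounded.

Now take $\psi$ from Lemma 3. Since $\{\psi<1\}$ is bounded, $\psi$ satisfies an inequality of the form (10) as well, so $\psi(x_t)$ converges a.s. Along a bounded path, (2) and (8) give $\sum P\{\psi(x_{t+1})=0|\mathcal F_t\}=\infty$. Hence $\psi(x_t)=0$ infinitely often, and $\limsup D_t\le\epsilon$ a.s. □

The heavy tail cannot be replaced by the customary Gaussian one.

THEOREM 4

Let $Z$ be standard normal, and let $\sigma_t>0$ be any deterministic sequence. Let $f$ be continuous on $M$ with a unique global minimizer $x^*$. Suppose that $M$ contains balls $B(x^*,2r_0)$ and $B(x^\circ,2r_0)$ such that, for some $d>0$,
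$$f(x^\circ+z)=f(x^*+z)+d\qquad(\|z\|\le2r_0).$$
Then $P\{D_t\to0\}<1$.

PROOF: Suppose that $D_t\to0$ a.s., so that $x_t\to x^*$ a.s. The offspring density is at least $\exp(-\|y-x\|^2/(2\sigma^2))/\operatorname{vol}(M)$.

Let $r\le r_0/2$, and let $A$ be a ball of radius $r$ whose center has distance $3r$ from $x^*$. On $\{x_t\in B(x^*,r)\}$ we have
$$P\{x_{t+1}\in A|\mathcal F_t\}\ge c_r\exp\big(-25\lambda r^2/(2\sigma_t^2)\big).$$
Since $A$ is visited only finitely often, the right side is summable. As $r$ is arbitrary, $\sum\exp(-\delta/\sigma_t^2)<\infty$ for every $\delta>0$. It follows that $\sum P\{\sigma_t\|Z\|>r_0\}<\infty$.

Hence there is $T\ge1$ for which the following event has positive probability: from time $T$ on, all parents lie in $B(x^*,r_0)$ and all first draws $\sigma_tZ$ have length at most $r_0$. Since $x_T$ has a density, this event has positive conditional probability for a set $S$ of positions $x_T$ with positive volume.

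On this event no draw is rejected, and all offspring lie in $B(x^*,2r_0)$. Started at time $T$ from $x_T+x^\circ-x^*$, the same draws give the same rankings, so the run stays in $B(x^\circ,r_0)$ forever. The set $S+x^\circ-x^*$ is hit at time $T$ with positive probability, because the offspring density is positive. This is a contradiction. □

An example is $f(x)=\min\{\|x-x^*\|^2,\|x-x^\circ\|^2+d\}$, with interior points $x^*,x^\circ$ and $0<d<\|x^*-x^\circ\|^2$.

## IV. Convergence Rate

DEFINITION 3

The function $f$ is *nondegenerate* if it has finitely many global minimizers, all in the interior of $M$, if it is $C^2$ with positive definite Hessian near each of them, and if $D$ is bounded away from $0$ outside every neighborhood of the set of minimizers. □

Such a function satisfies (S). We apply Lemma 2 on all scales at once. The division into levels is in the spirit of the level–based analysis of non–elitist algorithms [21].

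THEOREM 5

Let $f$ be nondegenerate and put $\nu=(\lambda-1)\alpha$. Let $\sigma_t$ decrease to $0$, with $1-\sigma_{t+1}/\sigma_t=o(\sigma_t^\alpha)$. Then there is $K$ such that
$$P\{D_t\ge r^2\}\le K(\sigma_t/r)^\nu\qquad\text{for all }t\ge0,\ r>0.\tag{11}$$
Consequently $\mathrm E[D_t]=O(\sigma_t^{\min\{2,\nu\}})$ if $\nu\ne2$, and $\mathrm E[D_t]=O(\sigma_t^2\log(1/\sigma_t))$ if $\nu=2$. If $f$ also has a trap, then $\mathrm E[D_t]\ge c\,\sigma_t^{\min\{2,\nu\}}$ for all large $t$.

PROOF: *Upper bounds.* Put $\rho=\sqrt D$. In a punctured neighborhood of a minimizer $x^*$,
$$\rho(x)\asymp\|x-x^*\|,\qquad\|\nabla\rho\|\asymp1,\qquad\|\nabla^2\rho\|\le C/\rho .$$
Choose $u_0\le1$ so small that $\{\rho\le4u_0\}$ is a compact subset of these neighborhoods, centers included. Put $u_j=2^{-j}u_0$ and $v_j=\rho/u_j-1$. Then $\psi_j=0$ on $\{\rho\le u_j\}$ and $\psi_j=1$ on $\{\rho\ge2u_j\}$.

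The displayed estimates give (i) and (iii) with $u=u_j$, $\beta=1$ and $e=\nabla\rho(x)$, with constants independent of $j$. If $\rho(x)\le4u_j$, then $\psi_j$ vanishes on a ball of radius $cu_j$ around a minimizer, and this ball lies within distance $Cu_j$ of $x$. So (2) gives (ii), again uniformly in $j$. For $j=0$, condition (ii) holds on all of $M$. For $j\ge1$ and $\rho(x)>4u_j$ we have $\psi_j(x)=\psi_{j-1}(x)=1$.

Put $q_j(t)=\mathrm E[\psi_j(x_t)^k]$ and $q_{-1}=0$. We use Lemma 2 where (ii) has been verified, and the bound $\psi_j(x')\le1$ elsewhere. For $s=\sigma_t/u_j\le s_0$ this gives
$$q_j(t+1)\le(1-cs^\alpha)\,q_j(t)+cs^\alpha q_{j-1}(t)+Cs^{\lambda\alpha}.\tag{12}$$

With $c,C$ as in (12), let $c'=c(1-2^{-\nu})/2$. Choose $t_0$ such that, for $t\ge t_0$,
$$\sigma_{t+1}\ge\sigma_t/2\qquad\text{and}\qquad(\sigma_{t+1}/\sigma_t)^\nu\ge1-c'\sigma_t^\alpha .$$
Put $K_0=\max\{\sigma_{t_0}^{-\nu},(2/s_0)^\nu,C/c'\}$. We claim that $q_j(t)\le K_0(\sigma_t/u_j)^\nu$ for all $j$ and $t$.

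For $t\le t_0$ the claimed bound is at least $1$. Assume that it holds for all $j$ at some time $t\ge t_0$. If $s>s_0$, the claimed bound at time $t+1$ is again at least $1$. If $s\le s_0$, then (12) and $s\ge\sigma_t$ give
$$q_j(t+1)\le K_0s^\nu\Big(1-c(1-2^{-\nu})s^\alpha+\frac C{K_0}s^\alpha\Big)\le K_0s^\nu(1-c'\sigma_t^\alpha)\le K_0\Big(\frac{\sigma_{t+1}}{u_j}\Big)^\nu .$$
This proves the claim.

Since $P\{\rho(x_t)\ge2u_j\}\le q_j(t)$ and $\rho$ is bounded, (11) follows. The bounds on the mean follow from
$$\mathrm E[D_t]\le\sigma_t^2+2K\sigma_t^\nu\int_{\sigma_t}^{1+\sup\rho}r^{1-\nu}\,dr .$$

*Lower bounds.* By Lemma 1, the density of $x_t$ is at most $C\sigma_{t-1}^{-n}\le C\sigma_t^{-n}$. For small $r$, the set $\{D\le r^2\}$ has volume at most $Cr^n$. Hence $P\{D_t\le(\delta\sigma_t)^2\}\le1/2$ for a small $\delta>0$, and $\mathrm E[D_t]\ge c\sigma_t^2$.

Now let $f$ have a trap, and put $N=\lfloor\delta\sigma_t^{-\alpha}\rfloor$ for a small $\delta>0$. The assumption on the step sizes gives $\sigma_{t+1}^{-\alpha}-\sigma_t^{-\alpha}\to0$. Hence $N=o(t)$, and $\sigma_\tau/\sigma_t\to1$ uniformly for $t-N\le\tau\le t$. The events
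$$E_\tau=\{x_\tau\notin A_1,\ x_{\tau+1}\in A_0,\ x_{\tau+1},\dots,x_t\in A_1\},\qquad t-N\le\tau<t,$$
are disjoint.

For large $t$, the first requirement in $E_\tau$ has probability at least $1/2$ by (11). The second has conditional probability at least $c\sigma_t^{\lambda\alpha}$ by (9). The third has conditional probability at least $1-2C\delta\ge1/2$ by Lemma 4. Therefore
$$P\{x_t\in A_1\}\ge cN\sigma_t^{\lambda\alpha}\ge c\sigma_t^\nu .$$
Since $\inf_{A_1}D>0$, the proof is complete. □

For instance, take $\alpha<\min\{1,2/(\lambda-1)\}$ and $\sigma_t^\alpha=\log(t+3)/(t+3)$. This one algorithm converges a.s. on every Lipschitz function. On nondegenerate functions it achieves
$$\mathrm E[D_t]=O\big((t^{-1}\log t)^{\lambda-1}\big).\tag{13}$$

No step size control can raise the exponent in (13) above $\lambda$ while retaining global convergence on all smooth functions. To make this precise, call an algorithm a *general $(1,\lambda)$ strategy* if its $\lambda$ offspring are, given the past, independent with a common distribution $Q_t$ on $M$, and the best of them becomes the parent. The distribution $Q_t$ may depend on all earlier points, on the values and derivatives of $f$ at those points, and on auxiliary randomness. The starting point does not depend on $f$.

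The proof below uses the familiar device of hiding a minimum [20]. A related summability bound for noisy gradient descent appears in [16].

THEOREM 6

Suppose that a general $(1,\lambda)$ strategy on $M$ satisfies $D_t\to0$ in probability for every $f\in C^\infty(\mathbb R^n)$. Then, for every such $f$ that is not constant on $M$,
$$\sum_t(\mathrm E[D_t])^{1/\lambda}=\infty .$$
In particular, $\mathrm E[D_t]$ does not decrease geometrically.

PROOF: Choose a ball $A\subseteq M$ on which $D\ge\epsilon>0$. By Jensen's inequality,
$$\mathrm E[D_{t+1}]\ge\epsilon\,\mathrm E[Q_t(A)^\lambda]\ge\epsilon\,(\mathrm E[Q_t(A)])^\lambda .$$
If the series converges, the expected total number of points sampled in $A$ is finite. Among infinitely many disjoint open balls in $A$, there is then a ball $B$ that is ever sampled with probability at most $1/2$.

Subtract from $f$ a smooth bump with compact support in $B$, so that the new minimum is at most $f^*-1$. The runs on the two functions can be coupled to coincide until $B$ is sampled. On the new function the error thus stays at least $1$ forever with probability at least $1/2$. This contradicts the hypothesis. □

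## V. Example

Consider Rastrigin's function
$$f(x)=\sum_{i=1}^n\big(x_i^2+10(1-\cos2\pi x_i)\big)$$
on $M=[-5.12,5.12]^n$. It is nondegenerate and has traps. Use spherical Cauchy mutations with $\sigma_t=(t+1)^{-\gamma}$, $\gamma>0$.

By Theorem 2, the strategy converges to the global minimum in mean exactly when $\gamma\le1$, and a.s. exactly when $1/\lambda<\gamma\le1$. For $\gamma<1$ and $\lambda\ne3$, Theorem 5 gives $\mathrm E[D_t]\asymp t^{-\gamma\min\{2,\lambda-1\}}$. The range $1/\lambda<\gamma\le1$ also gives a.s. convergence on all of $\mathbb R^n$. Indeed, $\|\nabla\sqrt f\|\to1$ and $\nabla^2\sqrt f\to0$ at infinity, so Theorem 3 applies.

Theorem 6 restricts the mean only. With the gradient information used in [1], a geometric rate is still possible along almost every run. We mix the mutation of [1] with uniform sampling, a standard device for elitist methods [2].

Let $f$ be nondegenerate, and let the eigenvalues of its Hessians at the global minimizers lie in $[\mu,\Lambda]$, $\mu>0$. Let $\zeta,\zeta_1,\dots,\zeta_\lambda$ be independent and uniform on the unit sphere, and let $a_\lambda>0$ be the expected maximum of the first coordinates of $\zeta_1,\dots,\zeta_\lambda$. Independently, each offspring is uniform on $M$ with probability $p_t$. Otherwise it is *local*:
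$$y=x_t+l_t\zeta,\qquad l_t=a_\lambda\|\nabla f(x_t)\|/\Lambda .$$
A local offspring that is undefined or infeasible is replaced by a uniform one. Selection is as before.

THEOREM 7

If $\sum p_t=\infty$ and $\sum p_t^\lambda<\infty$, then for every starting point
$$\limsup_{t\to\infty}D_t^{1/t}\le1-a_\lambda^2\,\mu/\Lambda\qquad\text{a.s.}$$

PROOF: The estimate for local offspring is of the kind used in [1][4]. As $D(x)\to0$, Taylor's formula shows that $\lambda$ local offspring, with step length $l$, satisfy
$$\mathrm E[\min_iD(y_i)]\le D(x)-la_\lambda\|\nabla f(x)\|+\tfrac12(\Lambda+o(1))l^2\le\big(1-a_\lambda^2\mu/\Lambda+o(1)\big)D(x).$$
Here we used $\|\nabla f\|^2\ge(2\mu-o(1))D$. Moreover, for small $D(x)$ every local offspring is feasible and has $D(y)\le CD(x)$.

Fix $\theta\in(1-a_\lambda^2\mu/\Lambda,1)$. Let $G_t$ be the event that at least one offspring of step $t$ is local. Since $p_t\to0$, there are $h>0$ and $t_0$ such that
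$$\mathrm E[D_{t+1}1_{G_t}|\mathcal F_t]\le\theta D_t\qquad\text{on }\{D_t\le h\},\ t\ge t_0 .$$
Enlarge $t_0$ so that $\sum_{t\ge t_0}p_t^\lambda\le1/4$.

Suppose that $T\ge t_0$ and $D_T\le h/4$. The process $\theta^{T-t}D_t\prod_{T\le\tau<t}1_{G_\tau}$, stopped when it first exceeds $h$, is a nonnegative supermartingale. It exceeds $h$ with probability at most $1/4$. Also, some $G_t$ with $t\ge T$ fails with probability at most $1/4$. Hence the event $E=\{D_t=O(\theta^t)\}$ satisfies $P\{E|\mathcal F_T\}\ge1/2$ on $\{D_T\le h/4\}$.

Since $\sum p_t=\infty$, the conditional Borel–Cantelli lemma shows that a.s. $D_T\le h/4$ for infinitely many $T$. The zero–one law gives $P\{E\}=1$. Finally, let $\theta$ decrease to $1-a_\lambda^2\mu/\Lambda$. □

For $n=3$ we have $a_\lambda=(\lambda-1)/(\lambda+1)$. If the Hessian at the optimum is a multiple of the identity and $\mu=\Lambda$, the bound is $1-((\lambda-1)/(\lambda+1))^2$. This is the contraction factor computed in [1] for the sphere function. It now bounds the a.s. rate in the presence of any number of local minima.

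## VI. Discussion

The conditions of [1] were designed for functions that are strictly convex near the optimum, and they ask for an expected decrease of the error at every step. Theorem 2 needs no convexity and no gradient evaluations. It covers optimal sets of positive measure, which [1] left aside. Its conditions refer only to the step sizes and are necessary for every admissible function with a trap. They also separate the modes of convergence: if (7) holds but (8) does not, the strategy converges in mean on such a function and yet returns to the trap infinitely often.

The results are asymptotic. The exponents in Theorem 5 do not depend on the dimension, but the constants do, and they depend on the volume of the best basin. No claim of efficiency in high dimensions is made.

Several questions remain open. There is a gap between the exponent $\lambda-1$ in (13) and the limit $\lambda$ of Theorem 6. The bounds of Theorem 5 differ by a logarithmic factor when $(\lambda-1)\alpha=2$. We have not shown that the restriction $\beta>\alpha$ in (H) is sharp. Theorem 4 concerns a.s. convergence with predetermined step sizes only. Strategies with several parents, recombination or self–adaptation are not covered by Theorem 2.
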